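# What Does Mini-Batch Sharpness-Aware Minimization Minimize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers, Sharpness-Aware Minimization (SAM) is known to decrease the trace of the Hessian at batch size one and the top eigenvalue at full batch. The batch sizes in between, which are the ones used in practice, have remained open. We derive the limiting dynamics of SAM for every batch size and solve them in high dimension. When the Hessian $H$ has outliers above a wide bulk and the per-sample gradients satisfy Gaussian-type moment bounds, there is a phase transition at the batch size
$$b^*=\frac{\sqrt5-1}{2}\cdot\frac{\operatorname{Tr}H}{\lambda_1(H)}.$$
Below $b^*$, SAM minimizes the trace. Above $b^*$, it minimizes an explicit function of the trace and the top eigenvalue, and this function is not the $m$-sharpness that SAM is commonly believed to minimize. We also show that some such assumption is necessary. For every batch size $b\ge2$ there is a model on which SAM increases all nonzero eigenvalues of all batch Hessians at once.

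## 1 Introduction

SAM (Foret et al., 2021) draws a batch $B$ of $b$ samples at each step and updates
$$x(t+1)=x(t)-\eta\nabla L_B\big(x(t)+\rho u\big),\qquad u=\frac{\nabla L_B(x(t))}{|\nabla L_B(x(t))|}.\tag{1}$$
Here $L_B$ is the average loss on the batch, $\eta$ is the learning rate and $\rho$ is the perturbation radius. The benefit of SAM depends strongly on $b$. Foret et al. interpreted (1) as minimizing *$m$-sharpness*, the worst-case increase of the batch loss averaged over batches. At an interpolating minimizer this is $\frac{\rho^2}{2}\mathbb E\lambda_1(\nabla^2L_B)+O(\rho^3)$.

Wen, Ma and Li (2023) confirmed this interpretation at the two extremes. For small $\eta$ and $\rho$, SAM moves along the manifold of minimizers by the gradient flow of $\operatorname{Tr}H$ if $b=1$, and by that of $\lambda_1(H)$ at full batch, where $H=\nabla^2L$. They named general batch sizes as the main open problem. The obstacle is that $u$ no longer aligns with an eigenvector, so its stationary distribution has to be understood.

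This paper addresses that problem. Write
$$\tau=\frac{\operatorname{Tr}H}{b},\qquad \alpha=\frac{\lambda_1}{\tau},\qquad \theta(\alpha)=\frac{(\alpha^2+\alpha-1)_+}{\alpha(\alpha+2)}.\tag{2}$$
Our contributions are as follows.

1. For every batch size, we prove that SAM follows a limiting flow whose velocity is an average over a stationary state of an explicit Markov chain. No relation between $\eta$ and $\rho$ is needed. (Theorem 4.2)
2. We compute this average in high dimension, for all batch sizes from $1$ to any fixed multiple of $\operatorname{Tr}H/\lambda_1$. The velocity is $-\frac12(\nabla\tau+\theta(\alpha)\nabla\lambda_1)$, which gives the regularizers in Table 1. (Theorem 5.2)
3. We find the minimizer that SAM selects in a two-layer linear network. When started at the minimizer of $m$-sharpness, SAM leaves it. (Corollary 5.4)
4. For every $b\ge2$, we construct a model on which SAM steadily sharpens every batch loss, and one on which it drifts forever through a periodic landscape. (Theorem 6.1)

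| Batch size | Setting | Quantity that SAM decreases |
|---|---|---|
| $b=1$ | Wen et al. (2023) | $\operatorname{Tr}H$ |
| $b\le b^*$ | high dimension (Thm 5.2) | $\operatorname{Tr}H$ |
| $b^*<b=O(b^*)$ | high dimension (Thm 5.2) | $\frac{(\lambda_1+\tau)^2}{\lambda_1}\exp\big(-\frac{\tau}{\lambda_1+\tau}\big)$ |
| full batch | Wen et al. (2023) | $\lambda_1$ |
| any fixed $b\ge2$ | general models (Thm 6.1) | no notion of sharpness |

**Table 1. The implicit bias of SAM by batch size.** The third entry is asymptotic to $\lambda_1$ as $b/b^*\to\infty$.

The transition comes from a competition between the top eigendirection and the bulk of the spectrum. Normalization makes SAM oscillate around the manifold, and each of the two would sustain an oscillation of its own amplitude. The top direction is excited only if its amplitude is the larger one, which happens when $\lambda_1(\lambda_1+\tau)>\tau^2$.

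## 2 Related Works

**The Role of Batch Size in SAM.** Andriushchenko and Flammarion (2022) compare batch size one with full batch for unnormalized SAM on diagonal linear networks. Behdin et al. (2023) and Deng and Pang (2026) use linear stability to restrict the minima at which stochastic SAM can stay. Such conditions do not determine the motion among stable minima. Compagnoni et al. (2023) and Luo et al. (2025) derive SDE approximations over $O(1/\eta)$ steps, in which mini-batch SAM adds the penalty $\rho\,\mathbb E|\nabla L_B|$. That penalty vanishes at every interpolating minimizer. The choice among these minimizers is made over $\Theta(\eta^{-1}\rho^{-2})$ steps, the time scale studied here.

**Implicit Bias along a Manifold of Minimizers.** Slow motion along such a manifold was established for label-noise SGD by Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022), and for normalized gradient descent by Arora et al. (2022). Li et al. also show that a specially designed injected noise can make SGD circulate. Theorem 6.1 is in the same spirit, but uses only ordinary sampling of noiseless data.

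**Batch Hessians and Stability.** Mulayoff and Michaeli (2024) and Andreyev and Beneventano (2024) show that the stability of SGD depends on the distribution of the batch Hessians. A spectrum made of outliers and a bulk, which we assume in Section 5, has been observed in deep networks (Sagun et al., 2016; Ghorbani et al., 2019).

**Comparison with Wen et al. (2023) and Bartlett et al. (2023).** From the first paper we take the problem, the two-phase picture and the Taylor expansion of the motion along the manifold. Lemma B.4 adapts the potential function that Bartlett et al. use for full-batch SAM on quadratics. Both papers rest on asymptotically exact alignment, which fails at intermediate batch sizes. We replace it by averaging with occupation measures, in the manner of Kurtz (1992). The main new work is to identify the average without knowing that the chain is ergodic.

## 3 Notations and Assumptions

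We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|a\|_A=(a^\top Aa)^{1/2}$. Samples $\xi$ follow a distribution on a compact metric space, such as a finite training set. The loss of a sample is $L_\xi(x)=\ell(f_\xi(x),y_\xi)$ for $x\in\mathbb R^D$, and $L=\mathbb EL_\xi$. A batch $B=(\xi_1,\dots,\xi_b)$ consists of independent samples and is redrawn at each step.

**Assumption 3.1.** The functions $f_\xi$ and $\ell(\cdot,y_\xi)$ are $\mathcal C^4$, and they and their derivatives are jointly continuous in $\xi$ and the argument. The function $\ell(\cdot,y)$ is minimized at $y$, where its second derivative is positive. There is a $\mathcal C^3$ submanifold $\Gamma$ of codimension $M\ge1$ on which $f_\xi=y_\xi$ for all $\xi$ and $\nabla^2L$ has rank $M$.

This assumption is in force throughout. It includes the stochastic setting of Wen et al., which has $M$ samples with linearly independent gradients.

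For $p\in\Gamma$ let $g=\ell''(y_\xi,y_\xi)^{1/2}\,\nabla f_\xi(p)$, and let $g_1,\dots,g_b$ be these vectors for the samples of $B$. They lie in the normal space at $p$, and
$$H=\nabla^2L(p)=\mathbb E\,gg^\top,\qquad H_B=\nabla^2L_B(p)=\frac1b\sum_kg_kg_k^\top .$$
The nonzero eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_M$, with unit eigenvectors $v_i$. Gradients of functions on $\Gamma$, such as $\nabla\tau$ and $\nabla\lambda_1$, are Riemannian. Given a tangent vector $e$, a dot denotes the derivative along $e$.

**SAM with Zero Gradient.** If $\nabla L_B(x)=0$, we let $u$ be a measurably chosen unit vector, taken in the span of the $\nabla f_{\xi_k}(x)$ when this span is nonzero. If $x$ lies exactly on $\Gamma$, we choose a unit normal vector $\zeta$ before drawing $B$, and set $u=H_B\zeta/|H_B\zeta|$ whenever $H_B\zeta\neq0$.

We call $(p,B)$ *regular* if the above span has constant positive dimension for all pairs $(x,B')$ near $(p,B)$. This holds, for example, when $g_1,\dots,g_b$ are linearly independent.

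## 4 Limiting Dynamics for Every Batch Size

Write an iterate near $\Gamma$ as $p+\eta\rho z$, with $z$ normal to $\Gamma$ at $p$. To leading order, one step of (1) leaves $p$ fixed and maps
$$z\mapsto z-H_Bu,\qquad u=H_Bz/|H_Bz|.\tag{3}$$
This chain contains neither $\eta$ nor $\rho$. It is discontinuous where $H_Bz=0$, and it need not be ergodic. The following definition allows for both.

**Definition 4.1 (Stationary State).** A *stationary state* at $p\in\Gamma$ is a random quadruple $(z,\zeta,B,u)$. Here $\zeta$ is a unit normal vector, $z=|z|\zeta$, $\mathbb E|z|<\infty$, $u$ is a unit vector, and:

1. $B$ is a batch independent of $(z,\zeta)$;
2. $H_B\zeta=|H_B\zeta|\,u$, and $u\in\operatorname{range}H_B$ whenever $(p,B)$ is regular;
3. $z'=z-H_Bu$ has the same law as $z$.

Its *drift* is the tangent vector $V$ with $\langle V,e\rangle=\mathbb E[u^\top\dot H_Bu]$ for all tangent $e$. The set of all drifts at $p$ is $\mathcal V_b(p)$.

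The *limiting flow* is the differential inclusion
$$\frac{dX}{ds}\in-\frac12\mathcal V_b(X),\tag{4}$$
whose solutions are Lipschitz curves in $\Gamma$ satisfying (4) for almost every $s$.

**Theorem 4.2.** *Fix $b\ge1$, and suppose that the gradient flow of $L$ from $x(0)$ converges to $p_0\in\Gamma$. Let $\mathcal K\subset\Gamma$ be a compact neighborhood of $p_0$, and let $T,\delta>0$. With probability tending to one as $(\eta,\rho)\to(0,0)$, there is a solution $X:[0,T']\to\mathcal K$ of (4) with $X(0)=p_0$ such that*
$$\big|x\big(\lfloor s/(\eta\rho^2)\rfloor\big)-X(s)\big|<\delta\qquad\text{for all }\delta\le s\le T'.$$
*Here $T'\le T$, and either $T'=T$ or $X(T')\in\partial\mathcal K$.*

The proof is in Appendix A. It uses only that the batches are i.i.d. across steps with $\mathbb EL_B=L$, so it also covers batches sampled without replacement. For $b=1$, condition 2 forces $u=\pm g/|g|$ whenever $g\ne0$. Then $\mathcal V_1=\{\nabla\operatorname{Tr}H\}$, and we recover the trace flow of Wen et al. For gradients with a density, (4) is an ordinary differential equation at every batch size.

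**Proposition 4.3.** *If $g$ has a density on the normal space at $p$ that is positive near the origin, then $\mathcal V_b(p)$ is a single point.*

The results below hold for every stationary state and do not use uniqueness.

## 5 Implicit Bias in the High-Dimensional Setting

### 5.1 SAM Has a Critical Batch Size

Let $d=\operatorname{Tr}H/\lambda_1$ be the effective rank of the Hessian, so that $\alpha=b/d$. We take $d$ large and keep a constant $\kappa\ge2$ fixed.

**Assumption 5.1.** With $\epsilon=\kappa d^{-1/\kappa}$, the following hold at $p$.

1. *The top eigenvalue is an outlier:* $\operatorname{Tr}H^2\le\epsilon^2\lambda_1\operatorname{Tr}H$ and $\lambda_2\le(1-1/\kappa)\lambda_1$.
2. *Moment equivalence:* for all vectors $a,a'$ and all $k\ge2$,
$$\|g\cdot a\|_{L^k}\le k^\kappa\|a\|_H,\qquad \operatorname{Var}\big((g\cdot a)(g\cdot a')\big)\ge\kappa^{-1}\|a\|_H^2\|a'\|_H^2 .$$
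3. *Concentration:* $\operatorname{Var}(g^\top\phi(H)g)\le\epsilon^2(\operatorname{Tr}H)^2$ for every function $\phi$ with $|\phi|\le1$.

Part 1 covers spiked spectra and the power laws $\lambda_i=i^{-\nu}$ with $0<\nu<1$. It puts no lower bound on the small eigenvalues.

Parts 2 and 3 hold for $g=W\xi$, with any matrix $W$, when the coordinates of $\xi$ are i.i.d. from a fixed bounded law with mean zero, variance one and $\operatorname{Var}\xi_i^2>0$. Indeed, linear forms in $\xi$ are sub-Gaussian, and $\operatorname{Var}(\xi^\top A\xi)\asymp\|A\|_F^2$ for symmetric $A$. Deep linear networks, diagonal networks and matrix sensing with such inputs have gradients of this form.

Errors are measured against the relative speed at which the gradients change along $\Gamma$. For a tangent vector $e$, let $\Lambda(e)$ be the least $\Lambda\geq 0$ such that
$$\begin{aligned}\big\||\dot g|\big\|_{L^k}&\le\Lambda k^\kappa\sqrt{\operatorname{Tr}H}\ \ (k\ge2),&\|\mathbb E\dot g\dot g^\top\|&\le\Lambda^2\lambda_1,\\ \mathbb E\|\dot g\|_H^2&\le\Lambda^2\epsilon^2\lambda_1\operatorname{Tr}H,&\operatorname{Var}(g\cdot\dot g)&\le\Lambda^2\epsilon^2(\operatorname{Tr}H)^2.\end{aligned}\tag{5}$$
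This number is always finite, and $\dot\tau=O(\Lambda\tau)$ and $\dot\lambda_1=O(\Lambda\lambda_1)$. If part 1 holds, $g=W\xi$ is as above and $\dot g=Eg$ for a matrix $E$, then $\Lambda(e)=O(\|E\|)$ with a dimension-free constant.

**Theorem 5.2 (Main).** *For every $\kappa\ge2$ and $\delta>0$ there is $d_0=d_0(\kappa,\delta)$ with the following property. Suppose that Assumption 5.1 holds at $p$, that $d\ge d_0$, and that $1\le b\le\kappa d$. Then the drift $V$ of every stationary state at $p$ satisfies*
$$\big|\langle V-\nabla\tau-\theta(\alpha)\nabla\lambda_1,\ e\rangle\big|\le\delta\,\tau\,\Lambda(e)\qquad\text{for all tangent }e.$$
*Moreover, the alignment of the ascent direction with the top eigenvector satisfies*
$$\Big|\mathbb E(u\cdot v_1)^2-\frac{\alpha\,\theta(\alpha)}{1+\alpha}\Big|\le\delta .$$

The weight $\theta(\alpha)$ is zero for $\alpha\le\alpha_*=(\sqrt5-1)/2$, that is, for $b\le b^*$. Beyond this point it increases to $1$. The threshold $d_0$ does not depend on $D$, on $M$ or on the condition number of $H$. The proof is in Appendix B.

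The field $\nabla\tau+\theta\nabla\lambda_1$ is in general not a gradient, but it is a positive multiple of one. Define
$$R_b=\tau\,\frac{(1+\bar\alpha)^2}{\bar\alpha}\,e^{-1/(1+\bar\alpha)},\qquad\bar\alpha=\max\{\alpha,\alpha_*\}.$$
For $b\le b^*$ this is a constant multiple of $\operatorname{Tr}H$. For $b>b^*$ it is the third entry of Table 1.

**Corollary 5.3.** *Let $X$ solve (4). At almost every time at which $X(s)$ satisfies the hypotheses of Theorem 5.2,*
$$\Big|\frac{dX}{ds}+\frac{\tau(1+\alpha\theta)}2\nabla\log R_b\Big|\le\frac{\delta\tau\bar\Lambda}2,\qquad\bar\Lambda=\sup_{|e|=1}\Lambda(e).$$
*In particular, $R_b$ strictly decreases as long as $|\nabla\log R_b|>\delta\bar\Lambda$.*

*Proof.* The derivative of $\log(R_b/\tau)$ in $\alpha$ is $\frac{(\alpha^2+\alpha-1)_+}{\alpha(1+\alpha)^2}=\frac{\theta}{1+\alpha\theta}$. Since $\tau\nabla\alpha=\nabla\lambda_1-\alpha\nabla\tau$, we get $\tau(1+\alpha\theta)\nabla\log R_b=\nabla\tau+\theta\nabla\lambda_1$. Now apply Theorem 5.2. ∎

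### 5.2 SAM Does Not Minimize $m$-Sharpness

Consider the two-layer linear network $f_\xi(a,w)=a\,w\cdot\xi$ with loss $\frac12(f_\xi-y_\xi)^2$. The input is uniform on $[-\sqrt3,\sqrt3]^M$, and $y_\xi=w_*\cdot\xi$ with $|w_*|=1$. Take $\Gamma=\{(a,w_*/a):a>0\}$, parametrized by $\tilde\alpha=b/(Ma^4)$.

**Corollary 5.4.** *Fix $c\in(0,1)$ and $\alpha_0,\delta>0$. Let $b$ be sufficiently large with $b\le M^{1-c}$, and start SAM on $\Gamma$ at $\tilde\alpha=\alpha_0$. For every sufficiently large $T$, the iterate at step $\lfloor T/(\eta\rho^2)\rfloor$ satisfies $|\tilde\alpha-\sqrt3|\le\delta$ with probability tending to one as $(\eta,\rho)\to(0,0)$. In contrast, as $b\to\infty$ and uniformly on $\Gamma$,*
$$\mathbb E\lambda_1(H_B)=(1+o(1))\sqrt{M/b}\,\big(\tilde\alpha^{1/2}+\tilde\alpha^{-1/2}\big),$$
*so $m$-sharpness is minimized at $\tilde\alpha=1+o(1)$.*

SAM therefore selects a network with $\operatorname{Tr}H\approx3^{-1/4}\sqrt{Mb}$ and $\lambda_1\approx3^{1/4}\sqrt{M/b}$. A smaller batch gives a smaller trace at the price of a larger top eigenvalue. The proof is in Appendix C.

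### 5.3 Analysis Overview for Theorem 5.2

We first derive (2) informally. Rescale so that $\tau=1$. In high dimension $\mathbb EH_B^2$ is close to $Q=H^2+H$, whose eigenvalues are $q_i=\lambda_i(\lambda_i+1)$. The norm $|H_Bz|$ concentrates at $N=\|z\|_Q$. Thus (3) multiplies the $i$th coordinate of $z$ by $1-q_i/N$ and adds sampling noise.

**Energy balance.** Suppose that a fraction $\theta$ of $N^2$ lies in the top eigendirection and the rest lies in the bulk. Stationarity of $|z|^2$ says that $2\,\mathbb E|H_Bz|=\mathbb E|H_Bu|^2$. This becomes
$$2N=\theta(1+\alpha)^2+(1-\theta).\tag{6}$$

**Marginal stability.** The top coordinate grows if $2N<q_1$ and decays if $2N>q_1$. If $q_1<1$, then (6) forces decay, so $\theta=0$. If $q_1>1$, the state $\theta=0$ is unstable, and the top coordinate grows until $2N=q_1=\alpha(1+\alpha)$. Substituting this in (6) gives (2).

**What has to be proved.** This calculation treats $N$ as a constant, but the bulk relaxes on arbitrarily many time scales and could make $N$ fluctuate slowly. We exclude this with a family of convex Lyapunov functions (Lemma B.5). We must also exclude stationary states near unstable equilibria. The noise that drives the escape from these has size $b^{-1/2}$, which is smaller than the errors of the approximation above, so it needs a separate expansion (Lemma B.7).

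## 6 In General, SAM Can Increase Every Notion of Sharpness

The theorems for batch size one and full batch hold in any dimension. Intermediate batch sizes admit no such theorem. For $x=(\phi,w)\in\mathbb R\times\mathbb R^2$ and $\xi\in\mathbb R^2$, let
$$L_\xi(\phi,w)=\tfrac12\big(e^{\gamma\phi}\langle O_\phi\xi,w\rangle\big)^2,\qquad\Gamma=\{w=0\},$$
where $O_\phi$ is the rotation by the angle $\phi$. On the normal plane, $H_B(\phi)=e^{2\gamma\phi}O_\phi H_B(0)O_\phi^\top$ for every batch.

**Theorem 6.1.** *For every $b\ge2$ there are a compactly supported law of $\xi$ and constants $c,\gamma_0>0$ such that the following holds for all $0\le\gamma\le\gamma_0$. Assumption 3.1 is satisfied, and every solution of (4) has*
$$\frac{d\phi}{ds}\ge c\,e^{2\gamma\phi}.$$

Suppose $\gamma>0$. By Theorem 4.2, SAM with small $\eta$ and $\rho$ multiplies all eigenvalues of $H$ and of every $H_B$ by an arbitrarily large common factor. So the trace, the top eigenvalue and the $m$-sharpness for every $m$ all increase. The trace flow and the top-eigenvalue flow both run in the opposite direction.

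Suppose $\gamma=0$. Every sample loss is then $2\pi$-periodic in $\phi$, and the flow advances forever. Hence no function of the derivatives of the sample losses at the current point can decrease strictly along it. The proof is in Appendix D.

## 7 Conclusion

We have derived the limiting dynamics of SAM for every batch size. In high dimension they minimize an explicit regularizer, with a transition at $b^*\approx0.618\operatorname{Tr}H/\lambda_1$. In general they need not decrease any notion of sharpness.

Several questions remain. Moment equivalence describes fresh samples, or a training set much larger than $M$. It fails when each training point has its own normal direction, as in the stochastic setting of Wen et al. Theorem 4.2 covers that setting, but we have not evaluated the drift there for large batches, and the example of Section 6 lies outside it. Theorem 5.2 also keeps $b/d$ bounded, and $\eta$ and $\rho$ tend to zero with the model fixed. Finally, we identify what SAM minimizes and make no claim about generalization.

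## References

- A. Andreyev and P. Beneventano. Edge of stochastic stability: Revisiting the edge of stability for SGD. arXiv:2412.20553, 2024.
- M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.
- S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
- P. Bartlett, P. Long and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. JMLR, 2023.
- K. Behdin et al. mSAM: Micro-batch-averaged sharpness-aware minimization. arXiv:2302.09693, 2023.
- G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- E. M. Compagnoni et al. An SDE for modeling SAM: Theory and insights. ICML, 2023.
- A. Damian, T. Ma and J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
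- J. Deng and J. Pang. On the implicit flatness bias of sharpness-aware minimization: A linear stability analysis with quantitative hyperparameter bounds. arXiv:2608.03197, 2026.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- B. Ghorbani, S. Krishnan and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. ICML, 2019.
- T. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, Springer, 1992.
- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- H. Luo, M. Harandi, D. Phung and T. Le. Unveiling m-sharpness through the structure of stochastic gradient noise. NeurIPS, 2025.
- R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.
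- L. Sagun, L. Bottou and Y. LeCun. Eigenvalues of the Hessian in deep learning: Singularity and beyond. arXiv:1611.07476, 2016.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- K. Wen, T. Ma and Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023. arXiv:2211.05729.

## A Analysis for Arbitrary Batch Size (Proof of Theorem 4.2)

Choose a compact $\mathcal K'\subset\Gamma$ that contains $\mathcal K$ in its interior. We work in a thin normal tube over $\mathcal K'$, where the nearest-point projection onto $\Gamma$ is $\mathcal C^2$. Write $x=p+w$ with $p$ the projection, and set $r=|w|$, $\zeta=w/r$ and $z=w/(\eta\rho)$. If $r=0$, let $\zeta$ be the vector chosen in Section 3. A subscript $+$ denotes the next iterate. Constants in this appendix may depend on the model, $\mathcal K'$ and $T$.

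### A.1 One Step

Taylor expansion at $p$ gives $\nabla L_B(x)=H_Bw+O(r^2)$. Since $\nabla L_B(x)=|\nabla L_B(x)|u$,
$$H_B\zeta=|H_B\zeta|u+O(r).\tag{7}$$
It also gives
$$\nabla L_B(x+\rho u)=H_B(w+\rho u)+\tfrac12\nabla^3L_B(p)[w+\rho u,w+\rho u]+O((r+\rho)^3).$$
The inner product of this vector with $w$ is $w^\top H_Bw+\rho|H_Bw|+O(r(r+\rho)^2)$. We have $\mathbb E|H_Bw|\ge|Hw|$, and $H$ is positive definite on the normal space. So for a thin tube and small $\rho$, the inner product has mean at least $\mu r(r+\rho)$ for some $\mu>0$. Since $r_+\le|x_+-p|$, for small $\eta$ we obtain
$$\mathbb E[r_+^2\mid x]\le r^2-\mu\eta\,r(r+\rho)+C\eta^2\rho^2.\tag{8}$$
The Jacobian of the projection is $P+O(r)$, where $P$ projects onto the tangent space at $p$ and $PH_B=0$. Therefore
$$p_+-p=-\tfrac12\eta\rho^2P\nabla^3L_B(p)[u,u]+O\big(\eta r(r+\rho)+\eta\rho^3+\eta^2\rho^2\big),\tag{9}$$
$$z_+=z-H_Bu+O(\eta|z|+\rho).\tag{10}$$

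### A.2 Phase I

Fix a sequence $(\eta,\rho)\to(0,0)$ and put $\varepsilon=\eta\rho^2$. On compact sets a SAM step differs from an SGD step by $O(\eta\rho)$. By Doob's and Gronwall's inequalities, $x(\lfloor s/\eta\rfloor)$ converges in probability to the gradient flow at time $s$, for each fixed $s$. Letting $s$ grow slowly gives deterministic times $t_0=o(1/\varepsilon)$ with $x(t_0)\to p_0$ in probability. We discard the event that $x(t_0)$ is outside the tube.

Let $t_e$ be the first exit time from the tube after $t_0$, capped at $\lceil T/\varepsilon\rceil$. Summing (8) gives
$$\eta\,\mathbb E\sum_{t_0\le t<t_e}r_t(r_t+\rho)\le C(\mathbb Er_{t_0}^2+\eta)=o(1).$$
So the errors in (9) sum to $o(1)$ in probability. Stopping (8) when $r$ first exceeds a fixed level shows that $\max_{t_0\le t\le t_e}r_t\to0$ in probability. With probability tending to one, an exit can therefore occur only by $p$ leaving $\mathcal K'$.

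Let $t_1$ be the first $t\ge t_0$ with $r_t\le C_1\eta\rho$, capped at $t_e$. For $C_1$ large and $r>C_1\eta\rho$, inequality (8) gives $\mathbb Er_+\le r-\mu\eta(r+\rho)/4$. By Jensen's inequality,
$$\mathbb E\log(r_++\rho)\le\log(r+\rho)-\mu\eta/4 .$$
Hence $\mathbb E(t_1-t_0)\le C\log(1/\rho)/\eta=o(1/\varepsilon)$. Summing (8) from $t_1$ gives
$$\varepsilon\,\mathbb E\sum_{t_1\le t<t_e}|z_t|\le C.\tag{11}$$

### A.3 Phase II

Let $\nu$ be the random measure that puts mass $\varepsilon$ on $(\varepsilon t,p_t,z_t,\zeta_t,B_t,u_t)$ for each $t_1\le t<t_e$. By (11), these random measures are tight. By (9), the paths $s\mapsto p_{\lfloor s/\varepsilon\rfloor}$, held constant outside $[\varepsilon t_0,\varepsilon t_e]$, are within $o(1)$ of uniformly Lipschitz paths.

Along a subsequence, the path, the time $\varepsilon t_e$ and $\nu$ converge jointly in law. Call the limits $X$, $T''$ and $\nu_\infty$. Then $X(0)=p_0$, and $T''=T$ or $X(T'')\in\partial\mathcal K'$. The limit measure disintegrates as
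$$\nu_\infty=\mathbf 1_{[0,T'']}(s)\,ds\;\delta_{X(s)}(dp)\;\nu_s(dz,d\zeta,dB,du).$$
Almost surely, $\nu_s$ is the law of a stationary state at $X(s)$ for almost every $s$. Integrability of $z$ follows from (11) and Fatou's lemma, and the relation $z=|z|\zeta$ is closed. We check the three conditions using countable determining families of compactly supported Lipschitz test functions $\psi$.

1. The sum $\varepsilon\sum_t[\psi(\varepsilon t,z_t,\zeta_t,B_t)-\mathbb E_B\psi(\varepsilon t,z_t,\zeta_t,B)]$ is a martingale with variance $O(\varepsilon)$. It vanishes in the limit, which gives condition 1.
2. The identity in condition 2 is the limit of (7). Near a regular pair, $u_t$ lies in the span of the $\nabla f_{\xi_k}(x(t))$. This span is continuous there because its dimension is constant, and at $x=p$ it is the range of $H_B$.
3. The sum $\varepsilon\sum_t[\psi(\varepsilon(t+1),z_{t+1})-\psi(\varepsilon t,z_t)]$ telescopes to $O(\varepsilon)$. By (10) and (11), $\int[\psi(s,z-H_Bu)-\psi(s,z)]\,d\nu\to0$ in probability. This gives condition 3.

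We have $\langle\nabla^3L_B[u,u],e\rangle=u^\top\dot H_Bu$. So summing (9) and passing to the limit shows that $X$ solves (4) on $[0,T'']$. Stop $X$ when it first hits $\partial\mathcal K$. If $X$ hits $\partial\mathcal K'$ at all, this happens strictly earlier. Skorokhod's representation and $\max_t r_t\to0$ now give the conclusion along the subsequence. Every sequence has such a subsequence, which proves the theorem. ∎

### A.4 Proof of Proposition 4.3

The chain (3) satisfies $\mathbb E|z'|^2\le|z|^2-2\lambda_M|z|+C$. So the argument of A.3, with $p$ frozen, produces a stationary state.

Since $g$ has a density, $H_B\zeta\ne0$ almost surely. Scaling all $g_k$ by $t$ scales the step $H_Bu$ by $t^2$, so $z'\ne0$ almost surely. A stationary state is therefore determined by an invariant law of (3) on the punctured normal space.

At a batch $(g,0,\dots,0)$ with $g\cdot z>0$, the step is $|g|g/b$, which is a local diffeomorphism in $g$. Hence there is $r_0>0$ such that, for every $z$, the law of the step charges each positive-measure subset of $\{\Delta:\Delta\cdot z>0,\ |\Delta|<2r_0\}$. It follows that from any point the chain can reach $\{|z|<r_0\}$. From there, one step charges each positive-measure subset of $\{z':|z'|<|z|\}$.

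Every absorbing set thus contains almost all points of some ball around the origin. No two absorbing sets are disjoint, so the invariant law is unique. ∎

## B Analysis in High Dimension (Proof of Theorem 5.2)

### B.1 Proof Setups

It suffices to show that both errors tend to zero along a subsequence of any sequence of instances with $d\to\infty$. The drift bound is trivial if $\Lambda(e)=0$. Rescaling $g$, $z$ and $e$, we may assume that $\tau=1$ and $\Lambda(e)\le1$, and bound the error by $o(1)$. Then
$$\operatorname{Tr}H=b,\qquad\lambda_1=\alpha\le\kappa,\qquad\operatorname{Tr}H^2\le\kappa\epsilon^2b .$$
Pass to a subsequence on which $\alpha\to\alpha_\infty$, and on which $b$ is constant or tends to infinity.

Let $G$ and $\dot G$ have rows $g_k^\top/\sqrt b$ and $\dot g_k^\top/\sqrt b$, and let $\beta=\mathbb E[g\cdot\dot g]/b$. Then $H_B=G^\top G$, and
$$\langle V,e\rangle=2\,\mathbb E\langle Gu,\dot Gu\rangle,\qquad\dot\tau=2\beta,\qquad\dot\lambda_1=2\,\mathbb E[(g\cdot v_1)(\dot g\cdot v_1)].$$
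Write $\Delta=H_Bu$. A prime on a function of $z$ means its value at $z'=z-\Delta$. We write $\mathbb E_B$ for expectation given $(z,\zeta)$. The positive constants $c,C$ may change from line to line, but are uniform along the sequence.

**Lemma B.1.** *If $\psi(z')-\psi(z)$ is integrable, then its mean is zero.*

*Proof.* This holds for the truncation of $\psi$ to $[-n,n]$. Let $n\to\infty$ and use dominated convergence. ∎

In each instance $\Delta$ is bounded and $\mathbb E|z|<\infty$. So the lemma applies whenever $|\nabla\psi(z)|=O(1+|z|)$.

**Lemma B.2.** *For each fixed $k$, the $L^k$ norms of $\|G\|$ and $\|\dot G\|$ are at most $C\log^C(2b)$.*

*Proof.* Minkowski's inequality gives $\||g|\|_{L^j}\le j^\kappa\sqrt b$ for all $j\ge2$. Take $j=C_k\log(2b)$ and $A=e^2j^{2\kappa}$, so that $\mathbb P(|g|^2>Ab)\le e^{-j}$. For large $C_k$, the samples with $|g_i|^2>Ab$ contribute $O(1)$ to the $L^k$ norm of $\|H_B\|$.

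Let $X_i=g_ig_i^\top\mathbf 1\{|g_i|^2\le Ab\}/(Ab)$. Then $0\preceq X_i\preceq I$, so $\log\mathbb Ee^{X_i}\preceq2H/(Ab)$. For independent symmetric matrices, $\mathbb E\operatorname{Tr}\exp(\sum X_i)\le\operatorname{Tr}\exp(\sum\log\mathbb Ee^{X_i})$ (Tropp, 2012, Lemma 3.4). Subtracting the dimension from both sides gives
$$\mathbb Ee^{\|\sum X_i\|}\le1+\operatorname{Tr}(e^{2H/A}-I)\le1+Cb.$$
This proves the bound for $G$. By (5), the same argument applies to $\dot G$. ∎

**The case of constant $b$.** Here $\alpha\to0$. Summing the entries, we get
$$\mathbb E\|GG^\top-I\|_F^2+\mathbb E\|\dot GG^\top-\beta I\|_F^2\le Cb\epsilon^2\to0 .$$
With probability tending to one the batch is regular, and $u=G^\top y$ with $|y|=1+o(1)$. Thus $\langle Gu,\dot Gu\rangle-\beta\to0$ in probability, and also in mean by Lemma B.2. Moreover $|u\cdot v_1|\le|y||Gv_1|\to0$ in probability, because $\mathbb E|Gv_1|^2=\alpha$. This settles the case.

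From now on $b\to\infty$. Put $\omega=b^{-1/\kappa}$, so that $\epsilon\le C\omega$.

### B.2 One Step

Use coordinates in the basis $(v_i)$, and define
$$Q=H^2+H,\qquad q_i=\lambda_i(\lambda_i+1),\qquad N=\|z\|_Q .$$
The norms $\|\cdot\|_Q$ and $\|\cdot\|_H$ are equivalent, with constants depending only on $\kappa$. Renormalize $\zeta$ so that $\|\zeta\|_Q=1$ and $z=N\zeta$. Set
$$m_i=q_i\zeta_i^2,\qquad a=(H+I)\zeta,\qquad F=\|a\|_H^2=1+\sum_im_i\lambda_i .$$
Then $\sum_im_i=1$ and $1\le F\le1+\kappa$.

We write $Z_1\approx Z_2$ if $\mathbb E_B|Z_1-Z_2|^2=O(b^{-c})$, uniformly in $(z,\zeta)$. By Lemma B.2, the variables in the next lemma have polylogarithmic norm in every $L^k$. By Hölder's inequality, we may therefore multiply and take inner products in relations between them.

**Lemma B.3.**

*(a) $|H_B\zeta|\approx1$, $u\approx H_B\zeta$, $Gu\approx Ga$ and $\dot Gu\approx\beta G\zeta+\dot GH\zeta$.*

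*(b) $\Delta\approx Q\zeta+\chi$, where $\chi=(H_B-H)a$ satisfies $(\mathbb E_B\chi_i^4)^{1/2}\le C\lambda_i/b$. Moreover $\|\Delta-Q\zeta\|_Q\approx0$.*

*(c) Let $A=\phi(H)$ with $|\phi|\le1$, where $\phi$ may depend on $z$. Then*
$$\mathbb E_B[z'^\top Az'-z^\top Az]=\sum_i\phi(\lambda_i)\Big[(q_i-2N)m_i+\frac{\lambda_iF}b\Big]+O(b^{-c})(1+N).$$

*Proof.* (a) Let $r_k=g_k\cdot\zeta$. The $k$th entry of $\sqrt b\,(\dot GH_B\zeta-\beta G\zeta-\dot GH\zeta)$ is
$$\Big(\frac{\dot g_k\cdot g_k}b-\beta\Big)r_k-\frac{\dot g_k\cdot H\zeta}b+\frac1b\sum_{l\ne k}\big[(\dot g_k\cdot g_l)r_l-\dot g_k\cdot H\zeta\big].$$
The first two terms are $\approx0$ by (5) and Hölder's inequality. Given $\xi_k$, the summands of the third are independent and centered. By moment equivalence its second moment is at most $C\,\mathbb E\|\dot g\|_H^2/b\le C\epsilon^2$. Hence $\dot GH_B\zeta\approx\beta G\zeta+\dot GH\zeta$.

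The same computation with $g$ in place of $\dot g$ gives $GH_B\zeta\approx Ga$. Therefore
$$|H_B\zeta|^2=\langle G\zeta,GH_B\zeta\rangle\approx\langle G\zeta,Ga\rangle\approx\zeta^\top Ha=1,$$
since $\langle G\zeta,Ga\rangle$ has variance $O(1/b)$. Finally, $|u-H_B\zeta|=\big|1-|H_B\zeta|\big|$. This proves (a).

(b) We have $\Delta=G^\top Gu\approx H_Ba=Q\zeta+\chi$. Each $\chi_i$ is an average of $b$ independent centered variables of $L^4$ norm $O(\sqrt{\lambda_i})$, which gives the moment bound. Then $\mathbb E_B\|\chi\|_Q^2\le C\operatorname{Tr}H^2/b\le C\epsilon^2$.

(c) The increment is $-2\langle GAz,Gu\rangle+\Delta^\top A\Delta$. By (a), the first term has mean $-2z^\top AQ\zeta+O(b^{-c})N$. By (b), the mean of the second is, up to $O(b^{-c})$,
$$\mathbb E_B[a^\top H_BAH_Ba]=\Big(1-\frac1b\Big)\zeta^\top QAQ\zeta+\frac1b\mathbb E_B[(g\cdot a)^2g^\top Ag].$$
By part 3 of Assumption 5.1, the last term is $F\operatorname{Tr}(AH)/b+O(\epsilon)$. ∎

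By (a) and $v_1\cdot H_B\zeta\approx\alpha\zeta_1$, we obtain
$$\langle V,e\rangle=\dot\tau+2\,\mathbb E[(g\cdot a)(\dot g\cdot H\zeta)]+o(1),\qquad\mathbb E(u\cdot v_1)^2=\frac{\alpha}{1+\alpha}\mathbb Em_1+o(1),\tag{12}$$
where $(g,\dot g)$ is independent of $\zeta$. The first expectation is $O(\sqrt\alpha)$ by (5). This proves the theorem when $\alpha_\infty=0$.

From now on $\alpha_\infty>0$, and we write $q=q_1$. Taking $\phi=1$ in (c) and applying Lemma B.1 gives
$$\mathbb EN\le C.\tag{13}$$

### B.3 Fast Modes

Call an index $i$ *fast* if $\lambda_i>\omega$, and *slow* otherwise. The index $1$ is fast, and
$$\sum_{i\text{ fast}}\lambda_i/b\le\operatorname{Tr}H^2/(b\omega)\le C\omega.\tag{14}$$
Let $\Pi$ project onto the slow coordinates, and put
$$m_0=\sum_{i\text{ slow}}m_i,\qquad Y=\|\Pi z\|_Q^2=m_0N^2 .$$
Slow indices have $q_i\le2\omega$. So Lemma B.3(b) gives
$$\Pi\Delta\approx\Pi\chi,\qquad\sqrt{Y'}\approx\sqrt Y.\tag{15}$$

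**Lemma B.4.** *Outside an event of probability $O(b^{-c})$,*
$$m_0\sum_{i\text{ fast}}m_i(q_i-2N)^2\le b^{-c}.\tag{16}$$

*Proof.* Let $W$ take the value $N$ with weight $m_0$, and the value $q_i-N$ with weight $m_i$ for each fast $i$. Write $\langle\cdot\rangle$ for the weighted average. By Lemma B.3(b),
$$N'\approx\|z-Q\zeta\|_Q=\langle W^2\rangle^{1/2}+O(\omega).$$
Since $\mathbb EN'=\mathbb EN$, we have $\mathbb E\langle W^2\rangle^{1/2}=\mathbb EN+O(b^{-c})$.

On the other hand, $\langle W\rangle=N+\sum_{i\text{ fast}}m_i(q_i-2N)$. Apply Lemmas B.1 and B.3(c) to the projection onto the fast coordinates. With (13) and (14), this gives $\mathbb E\langle W\rangle=\mathbb EN+O(b^{-c})$.

So the nonnegative variable $\mathcal D=\langle W^2\rangle^{1/2}-\langle W\rangle$ has mean $O(b^{-c})$. Moreover
$$m_0\sum_{i\text{ fast}}m_i(q_i-2N)^2\le\langle W^2\rangle-\langle W\rangle^2\le C(1+N)\mathcal D.$$
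Markov's inequality for $\mathcal D$ and for $N$ finishes the proof. ∎

### B.4 Slow Modes

For $0<r<1/4$, put $N_r=\max\{N,r\}$ and $h=FN_r/2$. The variable $h$ is the level towards which the sampling noise pushes $Y$.

**Lemma B.5.** *For every fixed $r$ and every convex, piecewise linear, $1$-Lipschitz function $\Psi$ with finitely many pieces,*
$$\liminf\ \mathbb E\,\frac{\Psi(h)-\Psi(Y)}{N_r}\ge-r .$$

*Proof.* By uniform approximation we may take $\Psi$ convex and $\mathcal C^2$, with $|\Psi'|\le1$ and $\Psi''$ of compact support. For $S,S+t\ge0$ we then have
$$0\le\Psi(S+t)-\Psi(S)-t\Psi'(S)\le C\min\{|t|,\ t^2/(1+S)\}.\tag{17}$$
For bounded $S$ this is Taylor's theorem. For large $S$ the middle expression is bounded, and it vanishes unless $|t|\ge S/2$.

Group the slow indices into bins $I_j=\{i:\omega_{j+1}<\lambda_i\le\omega_j\}$, where $\omega_j=\omega(1+\sqrt\omega)^{-j}$ and $j\ge0$. Note that $\sum_j\omega_j\le2\sqrt\omega$. For a nonempty bin, let $n_j=|I_j|$, write $z^{(j)}$ for the projection of $z$ onto it, and put
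$$S_j=\frac b{n_j}|z^{(j)}|^2,\qquad\mu_j=\sum_{i\in I_j}\frac{\lambda_i}b .$$
Then
$$\sum_j\mu_j=1-O(\omega),\qquad N^2\sum_{i\in I_j}m_i=\mu_jS_j\big(1+O(\sqrt\omega)\big).\tag{18}$$
We apply Lemma B.1 to the function $\sum_j(n_j/b)\Psi(S_j)$.

*The second-order terms are negligible.* Split $S_j'-S_j=t_1+t_2$, where
$$t_1=\frac b{n_j}\big(-2z^{(j)}\cdot\Delta+|\chi^{(j)}|^2\big),\qquad t_2=\frac b{n_j}\big(|\Delta^{(j)}|^2-|\chi^{(j)}|^2\big).$$
The right side of (17) is at most $C(t_1^2/(1+S_j)+|t_2|)$. The total remainder is therefore at most a constant times
$$\sum_j\frac b{n_j}\frac{(z^{(j)}\cdot\Delta)^2}{1+S_j}+\sum_j\frac b{n_j}|\chi^{(j)}|^4+|\Pi(\Delta-\chi)|\,(|\Delta|+|\chi|).$$
We bound the three conditional means in turn.

- We have $|z^{(j)}\cdot\Delta|\le|Gz^{(j)}|\,\|G\|$ and $(\mathbb E_B|Gz^{(j)}|^4)^{1/2}\le C\omega_j|z^{(j)}|^2$. So the first sum has mean at most $C\log^C(b)\sum_j\omega_j=o(1)$.
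- Lemma B.3(b) and Minkowski's inequality give $\mathbb E_B|\chi^{(j)}|^4\le C\mu_j^2$. Since $b\mu_j/n_j\le\omega$, the second sum has mean $O(\omega)$.
- The last term has mean $o(1)$ by (15).

*The first-order term.* This term is the increment in Lemma B.3(c), with $\phi=\Psi'(S_j)$ on the $j$th bin and $\phi=0$ on the fast eigenvalues. By (13),
$$\mathbb E\sum_j\Psi'(S_j)\Big[\mu_jF-2N\sum_{i\in I_j}m_i\Big]=o(1).$$
Replacing $N$ by $N^2/N_r$ changes the left side by at most $2r$. With (18), this gives
$$\mathbb E\,\frac1{N_r}\sum_j\mu_j\Psi'(S_j)(h-S_j)\ge-r-o(1).$$
Convexity gives $\Psi'(S_j)(h-S_j)\le\Psi(h)-\Psi(S_j)$. By Jensen's inequality and (18), the sum over $j$ is at most $\Psi(h)-\Psi(Y)+O(\sqrt\omega)(1+h+Y)$. Finally, $(1+h+Y)/N_r\le1/r+F+N$ has bounded mean. ∎

**Lemma B.6.** *$\mathbb P(Y\le1/16)\to0$.*

*Proof.* Take $\Psi(y)=(1/4-y)_+$. Since $h\ge N_r/2\ge\sqrt Y/2$,
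$$\Psi(Y)-\Psi(h)=\min\{h,1/4\}-\min\{Y,1/4\}\ge0 .$$
If $Y\le1/16$, then also $Y\le N_r/4$, and this difference is at least $\min\{N_r/4,3/16\}$. Lemma B.5 now gives $\limsup\mathbb E[\mathbf 1\{Y\le1/16\}/(1+N)]\le8r$. Let $r\to0$ and use (13). ∎

### B.5 Escape from Unstable States

**Lemma B.7.** *For every $\gamma>0$, $\mathbb P(N\le q/2-2\gamma)\to0$.*

*Proof.* We may take $\gamma<\alpha_\infty/(3\kappa)$, so that $q_2\le q-2\gamma$ eventually.

*Step 1: the noise in the top direction.* We use the exact matrix
$$\bar Q=\mathbb EH_B^2=(1-1/b)H^2+\mathbb E[|g|^2gg^\top]/b .$$
By Assumption 5.1, $|y^\top(\bar Q-Q)\tilde y|\le Cb^{-c}\|y\|_H\|\tilde y\|_H$ for all $y,\tilde y$. Because of the eigengap, the top eigenpair $(\bar q,v)$ of $\bar Q$ is within $O(b^{-c})$ of $(q,v_1)$. Also
$$\bar q\,v\cdot z=v^\top\bar Qz=qz_1+O(b^{-c})N.\tag{19}$$
Put $s=\sqrt b\,v\cdot z$ and $\tilde\Xi=\sqrt b\,v^\top(H_B^2-\bar Q)\zeta$. When $N>0$ and $H_B\zeta\ne0$, we have exactly
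$$-s'=\Big(\frac{\bar q}{N|H_B\zeta|}-1\Big)s+\frac{\tilde\Xi}{|H_B\zeta|}.\tag{20}$$

Let $A_k=g_kg_k^\top-H$. Then
$$H_B^2-\bar Q=\frac1{b^2}\sum_k\big(|g_k|^2g_kg_k^\top-\mathbb E|g|^2gg^\top\big)+\frac{b-1}{b^2}\sum_k(A_kH+HA_k)+\frac1{b^2}\sum_{k\ne l}A_kA_l .$$
In the last sum, terms with different unordered pairs $\{k,l\}$ are uncorrelated. Its contribution to $\tilde\Xi$ therefore has second moment at most
$$\frac Cb\,\mathbb E_B[(g_1\cdot v)^2(g_1\cdot g_2)^2(g_2\cdot\zeta)^2]\le\frac Cb\,\mathbb E[(g\cdot v)^2\|g\|_H^2]\le\frac{C\operatorname{Tr}H^2}b\le C\epsilon^2 .$$
The other two sums have independent centered terms. In them we may replace $|g_k|^2/b$ by $1$, and $Hv$ by $\alpha v$, at a cost of $O(b^{-c})$ in $L^2$. Hence, with $y=(H+(1+\alpha)I)\zeta$,
$$\tilde\Xi\approx\Xi:=\frac1{\sqrt b}\sum_k\big[(g_k\cdot v)(g_k\cdot y)-v^\top Hy\big].$$
We have $1\le\|y\|_H\le C$ and $\|v\|_H^2\to\alpha_\infty>0$. So part 2 of Assumption 5.1 gives
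$$\mathbb E_B\Xi=0,\qquad\mathbb E_B\Xi^2\ge c,\qquad\mathbb E_B\Xi^4\le C.$$

*Step 2: a dichotomy.* Suppose that $1/5\le\sqrt Y\le q/2-\gamma$ and that (16) holds. Put $\sigma=\bar q/N-1$. There are two cases.

- **Case I:** $N\le(q-\gamma)/2$. Then $1+c\le\sigma\le C$.
- **Case II:** $N>(q-\gamma)/2$. Then $1/(25N^2)\le m_0\le1-c$, so (16) gives $\sum_{i\text{ fast}}m_i(2-q_i/N)^2=o(1)$. For $i\ge2$ we have $2-q_i/N\ge c$. It follows that $m_1\ge c$ and $q/N\to2$. Hence $\sigma\to1$, and $|s|\ge c\sqrt b$ by (19).

In both cases $1/5\le N\le C$ and $|s|\le C\sqrt b$.

*Step 3: the drift of a logarithm.* Let $U(t)=\log(1+t^2/K^2)$ for a large constant $K$. We claim that in both cases
$$\mathbb E_BU(s')\ge\mathbb E_BU(\sigma s+\Xi)-o(1).$$
On the event $\big||H_B\zeta|-1\big|\le b^{-c}$, this follows from (20), because $U$ is even, $|U'|\le1/K$ and $|tU'(t)|\le2$. The complement has probability $O(b^{-c})$ if $c$ is small. On it we use $U(s')\ge0$ and $\mathbb E_BU(\sigma s+\Xi)^2\le C\log^2b$.

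In Case II, $U(\sigma s+\Xi)-U(s)\to0$ in probability, and it is dominated by $2|\log\sigma|+|\Xi|/K$. So $\mathbb E_BU(s')-U(s)\ge-o(1)$.

In Case I, Taylor expansion gives
$$\mathbb E_BU(\sigma s+\Xi)-U(s)=\big[U(\sigma s)-U(s)\big]+\tfrac12U''(\sigma s)\,\mathbb E_B\Xi^2+O(K^{-3}).$$
If $|\sigma s|\le K/2$, the bracket is nonnegative and $U''(\sigma s)\ge1/(2K^2)$. Otherwise the bracket is at least a constant independent of $K$, while $|U''|\le2/K^2$. So for a fixed large $K$, there is $c_1>0$ with $\mathbb E_BU(s')-U(s)\ge c_1-o(1)$.

*Step 4: stationarity.* Let $\varphi$ be a Lipschitz function of $\sqrt Y$ with values in $[0,1]$. Choose it equal to $1$ on $[1/4,q/2-2\gamma]$ and to $0$ outside $[1/5,q/2-\gamma]$. By Lemma B.1,
$$0=\mathbb E\big[\varphi(z)\,(U(s')-U(s))\big]+\mathbb E\big[(\varphi(z')-\varphi(z))\,U(s')\big].$$
By (13) and (19), $U(s)$ and $U(s')$ have $L^2$ norm $O(\log b)$. So the second term is $o(1)$ by (15). For the same reason, the event on which (16) fails contributes $o(1)$ to the first term. Step 3 then gives $c_1\mathbb E[\varphi\,\mathbf 1_{\text{Case I}}]\le o(1)$.

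On the event $\{N\le q/2-2\gamma,\ Y\ge1/16\}$ we have $\varphi=1$, and we are in Case I unless (16) fails. Lemmas B.4 and B.6 complete the proof. ∎

### B.6 Partial Alignment to the Top Eigenvector

**Lemma B.8.** *In probability, $m_1\to\theta(\alpha_\infty)$, $m_1(q-2N)^2\to0$ and $\sum_{i\ge2}m_i\lambda_i\to0$.*

*Proof.* By Lemma B.6 and (13), $m_0$ is bounded away from zero in probability. Lemma B.4 therefore gives $\sum_{i\text{ fast}}m_i(q_i-2N)^2\to0$. By Lemma B.7 and the eigengap, the fast indices $i\ge2$ have vanishing total mass. This proves the last two claims.

It follows that, up to errors that vanish in probability,
$$m_1=1-Y/N^2,\qquad F=1+\alpha m_1,\qquad N=\max\{\sqrt Y,q/2\}.\tag{21}$$
For the last identity, note that $N\ge q/2-o(1)$, and that $m_1=o(1)$ whenever $N$ exceeds $q/2$ by a fixed amount.

In the rest of this proof, $\alpha$ and $q$ denote their limits. By (21), $h=h_*(Y)+o(1)$ in probability, where $h_*$ is the continuous function
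$$h_*(y)=\begin{cases}\dfrac{q(1+\alpha)}4-\dfrac y{1+\alpha},&y\le q^2/4,\\[2mm]\sqrt y/2,&y\ge q^2/4.\end{cases}$$
It has a fixed point $y_*$ such that
$$|h_*(y)-y_*|<|y-y_*|\qquad\text{for all }y\ne y_*.\tag{22}$$

- If $q>1$, both branches have slope less than one in absolute value. The fixed point is $y_*=\frac{q(1+\alpha)^2}{4(2+\alpha)}<q^2/4$.
- If $q\le1$, take $y_*=1/4$. On the second branch $h_*(y)=\sqrt{yy_*}$, which gives (22). The inequality extends to the first branch because its slope is less than one in absolute value.

Pass to a subsequence on which $Y$ converges in law to some $Y_\infty\ge1/16$. Apply Lemma B.5 with $\Psi(y)=|y-y_*|$. The integrand is bounded above by $F/2+y_*/r$, so Fatou's lemma gives
$$\mathbb E\,\frac{|h_*(Y_\infty)-y_*|-|Y_\infty-y_*|}{\max\{\sqrt{Y_\infty},q/2\}}\ge-r .$$
Let $r\to0$. By (22), $Y_\infty=y_*$ almost surely.

Now use (21). If $q\le1$, then $m_1\to0$. If $q>1$, then
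$$m_1\to1-\frac{4y_*}{q^2}=\frac{\alpha^2+\alpha-1}{\alpha(\alpha+2)}.\qquad∎$$

*Proof of Theorem 5.2.* The alignment claim follows from (12) and Lemma B.8.

For the drift, Lemma B.8 gives $|H\zeta-\alpha\zeta_1v_1|^2\le\sum_{i\ge2}m_i\lambda_i\to0$. So by (5) we may replace $H\zeta$ by $\alpha\zeta_1v_1$ in (12). Write $a=(1+\alpha)\zeta_1v_1+a_\perp$. Then
$$\langle V,e\rangle=\dot\tau+\dot\lambda_1\,\mathbb Em_1+2\alpha\,\mathbb E\psi(z)+o(1),\qquad\psi(z)=\zeta_1\,a_\perp^\top\,\mathbb E[g\dot g^\top]\,v_1 .$$
Here we set $\psi(0)=0$, which is harmless by Lemma B.6.

It remains to show that $\mathbb E\psi(z)\to0$. The function $\psi$ is bounded, and it is Lipschitz for $\|\cdot\|_Q$ on $\{N\ge1/5\}$. It changes sign under the reflection $z\mapsto z-2z_1v_1$. One step of the chain is asymptotically this reflection, by Lemma B.3(b) and
$$\|Q\zeta-2z_1v_1\|_Q^2=m_1(q-2N)^2+\sum_{i\ge2}m_iq_i^2\to0 .$$
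Hence $\psi(z')+\psi(z)\to0$ in probability. Since $z'$ and $z$ have the same law, $\mathbb E\psi(z)\to0$. ∎

## C Analysis for the Two-Layer Network (Proof of Corollary 5.4)

On $\Gamma$ we have $g=(w\cdot\xi,\,a\xi)$. Thus $\lambda_1=a^2+a^{-2}$, and the other $M-1$ nonzero eigenvalues equal $a^2$. Fix a compact interval of positive values of $\tilde\alpha$ that contains $\alpha_0$ and $\sqrt3$ in its interior. Uniformly on this interval, as $b\to\infty$,
$$\alpha=(1+o(1))\tilde\alpha,\qquad d\asymp b,\qquad\frac{\lambda_2}{\lambda_1}\to0,\qquad\frac{\operatorname{Tr}H^2}{\lambda_1\operatorname{Tr}H}=O\Big(\frac1b+\frac bM\Big).$$
Since $b\le M^{1-c}$, Assumption 5.1 holds with a fixed $\kappa$.

For the tangent vector $e=(a,-w)$ we have $\dot g=\operatorname{diag}(-1,I)\,g$, so $\Lambda(e)=O(1)$. Also $\dot\tau=(2+o(1))\tau$ and $\dot\lambda_1=-(2+o(1))\lambda_1$. Theorem 5.2 gives
$$\langle V,e\rangle=2\tau\big(1-\tilde\alpha\,\theta(\tilde\alpha)+o(1)\big).$$
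The function $\alpha\theta(\alpha)=(\alpha^2+\alpha-1)_+/(\alpha+2)$ is below $1$ for $\alpha<\sqrt3$ and above $1$ for $\alpha>\sqrt3$. Moving along $-e$ increases $\tilde\alpha$. So for large $b$, every solution of (4) moves towards $\sqrt3$ at a speed bounded below whenever $|\tilde\alpha-\sqrt3|\ge\delta/2$. Theorem 4.2 gives the first claim.

Let $Z$ be the $b\times M$ matrix of inputs. The nonzero eigenvalues of $H_B$ are those of
$$\frac{a^2}bZZ^\top+\frac1{a^2b}(Zw_*)(Zw_*)^\top .$$
For independent sub-Gaussian entries with mean zero and unit variance, and $b\le M$, one has $\mathbb E\|ZZ^\top/M-I\|\le C\sqrt{b/M}$ (Vershynin, 2018, Theorem 4.6.1). Since $\mathbb E|Zw_*|^2=b$, we obtain $\mathbb E\lambda_1(H_B)=(1+o(1))(Ma^2/b+a^{-2})$. This is the second claim. ∎

## D Analysis for the Sharpness-Increasing Model (Proof of Theorem 6.1)

Let $e_1=(1,0)$ and $v=(1,-1)/\sqrt2$, and let $t$ be uniform on $[1,2]$. Set
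$$\xi=\sqrt t\,e_1\ \text{ with probability }1-\varepsilon,\qquad\xi=\sqrt{bAt}\;v\ \text{ with probability }\varepsilon .$$
The sample space is the union of these two disjoint segments. The Hessian has rank two, so Assumption 3.1 holds. We will take $A$ large and then $\varepsilon$ small. Constants $C$ depend only on $b$. The symbol $o(1)$ refers to $\varepsilon\to0$ with $A$ fixed, and is uniform over stationary states.

Stationary states at different $\phi$ differ by a rotation and a rescaling, and those at $\phi=0$ do not depend on $\gamma$. Let $J$ be the rotation by $\pi/2$. For $e=\partial_\phi$ we have $\dot g=(\gamma I+J)g$. So every drift at $\phi$ has the form
$$\langle V,e\rangle=2e^{2\gamma\phi}\big(\gamma\,\mathbb E[u^\top H_Bu]+\mathbb E[u^\top JH_Bu]\big),\tag{23}$$
with a stationary state at $\phi=0$ on the right. Since $\|H_B\|\le2bA$, it suffices to bound $\mathbb E[u^\top JH_Bu]$ above by a negative constant.

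Call a batch *pure* if it has no sample along $v$, and *mixed* if it has exactly one. The remaining batches have probability $O(\varepsilon^2)$.

**Pure batches.** Here $H_B=h_1e_1e_1^\top$, where $h_1\in[1,2]$ has density at most $b$. Such a batch is regular, so $u=\pm e_1$ and $u^\top JH_Bu=0$. The step fixes $z_2$ and changes $z_1$ by $\pm h_1$, with sign opposite to that of $z_1$ if $z_1\ne0$.

A pure step does not increase $(|z_1|-2)_+$, and it lowers this quantity by at least $1$ if $|z_1|>3$. Any other step changes it by at most $CA$. By stationarity,
$$\mathbb P(|z_1|>3)=o(1).\tag{24}$$
Next, $z$ has the law of $z'$, and the step is pure with probability $1-o(1)$. The density bound on $h_1$ then gives, for bounded $\psi\ge0$,
$$\mathbb E\psi(z)\le C\,\mathbb E\int_{-3}^3\psi(y,z_2)\,dy+o(1)\sup\psi.\tag{25}$$

**Mixed batches.** Here $H_B=h_1e_1e_1^\top+h_2vv^\top$, where $h_2$ is uniform on $[A,2A]$. Also $h_1\in[1/2,2]$, which is where we use $b\ge2$. Put
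$$k(z)=\min\{A,\ 1/|v\cdot z|\}.$$
Suppose $|z_1|\le3$. Then $|H_Bz\cdot Jv|\le6$ and $|H_Bz|\ge A|v\cdot z|-6$, so
$$|u\cdot Jv|\le Ck(z)/A.\tag{26}$$
Since $u_1u_2=(u\cdot Jv)^2-1/2$, we obtain
$$u^\top JH_Bu=h_1u_1u_2+h_2(u\cdot v)(u\cdot Jv)\le-\tfrac14+Ck(z).\tag{27}$$

**The mean of $k(z)$ is small.** Suppose that $|z_1|\le3$ and $|v\cdot z|\ge A^{-1/2}$. By (24) and (25), this fails with probability at most $CA^{-1/2}+o(1)$. For a mixed batch, (26) gives $1-|u\cdot v|\le C/A$. Hence
$$z_2'=z_2\pm h_2/\sqrt2+O(1),$$
and $|z_2'|\le\sqrt A$ has conditional probability at most $CA^{-1/2}$.

Pure steps fix $z_2$, and a batch that is not pure is mixed with probability $1-o(1)$. Stationarity therefore gives
$$\mathbb P(|z_2|\le\sqrt A)=\mathbb P\big(|z_2'|\le\sqrt A\ \big|\ B\text{ is not pure}\big)\le CA^{-1/2}+o(1).$$
The integral $\int_{-3}^3k(y,z_2)\,dy$ is at most $C\log A$ for every $z_2$. It is at most $CA^{-1/2}$ when $|z_2|>\sqrt A$. By (25),
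$$\mathbb Ek(z)\le CA^{-1/2}\log A+o(1).$$

Combining this with (24) and (27), and using that $B$ is independent of $z$, we get
$$\mathbb E[u^\top JH_Bu]\le\mathbb P(B\text{ is mixed})\Big(-\frac14+CA^{-1/2}\log A+o(1)\Big).$$
Choose $A$ and then $\varepsilon$ so that the bracket is at most $-1/8$. For $\gamma_0$ small enough, (23) then gives $\langle V,e\rangle\le-2ce^{2\gamma\phi}$ for some $c>0$, for every drift and all $0\le\gamma\le\gamma_0$. By (4), $d\phi/ds\ge ce^{2\gamma\phi}$. ∎
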